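# Minimum $L_k$ path partitioning: An exact parallel algorithm for real weights of bounded ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, for every fixed real $k\ge1$, a sequence of $n$ positive reals can be cut into $p$ pieces of minimum $L_k$ cost in $(\log n)^{O(1)}(1+\log\rho)$ time on $n$ processors. Here $\rho$ is the ratio of the largest number to the smallest. For $k=1$ the bound does not depend on $\rho$. The algorithm is deterministic, and it is exact in unit-cost real arithmetic.

*Keywords:* Partition; Monge property; Parallel algorithm; Parametric search

## 1. Introduction

Let $x_1,\dots,x_n$, $n\ge2$, be positive reals, with prefix sums $X_0=0,X_1,\dots,X_n$. A $p$-partition is a choice of cuts $0=v_0<v_1<\dots<v_p=n$. For a real $\mu$ and a fixed real $k\ge1$, its cost is
$$\sum_{j=1}^{p}\bigl|X_{v_j}-X_{v_{j-1}}-\mu\bigr|^k .$$
The *minimum $L_k$ path partitioning problem* asks for a cheapest $p$-partition.

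Ho, Tamir and Wu [12] proved that the costs of the pieces have the convex Monge property, and deduced an $O(pn)$ algorithm. The problem is therefore a case of the shortest $p$-link path problem in a Monge graph [2,4,17,19]. Chi and Lian [6] recently solved the latter in $O(n\log(2+\min\{p,n-p\}))$ time, which is within a logarithmic factor of optimal.

In parallel, the known bounds leave a polynomial gap. The recurrence of [12], combined with the matrix searching of [3], takes $O(p\log n)$ time on $n$ processors. Repeated squaring with Monge products [1] takes polylogarithmic time, but about $n^2$ operations. The gap remains when the number of pieces is free. For that version, the algorithm of [14] takes $O(\sqrt n\log n)$ time on $n$ processors. The algorithms of [7,8] do near-linear work, but their time grows with the depth of the shortest path tree, which can be of order $n$.

This note reduces the time on $n$ processors to $(\log n)^{O(1)}(1+\log\rho)$ for every $p$ and $\mu$, where $\rho=\max_i x_i/\min_i x_i$. For $k=1$ the time is polylogarithmic on all inputs. The data and the exponent need not be rational, and the costs of different partitions may be arbitrarily close. The improvement is in parallel time only: the total work exceeds that of [6].

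The proof has two parts. First we solve the problem exactly for real Monge matrices with few strict Monge inequalities. The key fact is that this sparsity survives arbitrarily long min-plus products. Then we reduce a general matrix to a sequence of sparse lower bounds. Their errors are sums of slacks of Monge inequalities, and this forces termination at an exact optimum.

Several ingredients are adapted from earlier work. Lemma 1 is a parallel form of the multiplication method of [10,16,18]; for unit-Monge matrices see [5]. The counting in Lemma 2 is modeled on multiple-source planar shortest paths [13]. Lemma 3 uses the edge charges of [2,4], the block merging of [6], and parametric search [15]. Gorbachev [11] showed that nonnegative Monge matrices have sparse approximations, and Lemma 4 is a different construction with the error property just described. Reweighting between rounds is the usual device of scaling algorithms [9].

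The last section treats other cost functions.

## 2. The $L_k$ path partitioning problem in parallel, $k\ge 1$

We use a CREW PRAM on which real arithmetic, comparisons and the evaluation of $|y|^k$ take unit time. A computation on data of size $N$ is *fast* if it is deterministic and takes $(\log N)^{O(1)}$ time on $N(\log N)^{O(1)}$ processors. By simulation, it then takes polylogarithmic time on $N$ processors. Rows and columns are numbered from $0$.

**Definition 1.** The *cell* $(s,t)$ of a matrix $A$ consists of the four entries in rows $s-1,s$ and columns $t-1,t$. Its *mass* is
$$m(s,t)=A(s-1,t)+A(s,t-1)-A(s-1,t-1)-A(s,t).$$
The matrix is *Monge* if all masses are nonnegative. Equivalently, $A(u,v)+A(u',v')\le A(u,v')+A(u',v)$ for $u\le u'$ and $v\le v'$. The *core* is the set of cells of positive mass. The *condensed form* of $A$ consists of its first row, its first column, and its core with the masses. Its length is denoted by $\|A\|$.

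The product $(A\otimes B)(u,v)=\min_x\{A(u,x)+B(x,v)\}$ of two Monge matrices is Monge [1]. The row minima and column minima of a Monge matrix, with their positions, can be found fast [3]. We also use three elementary facts.

**(A)** We have $A(u,v)=A(u,0)+A(0,v)-A(0,0)-\sum_{s\le u,\,t\le v}m(s,t)$. A range tree on the core is built fast by sorting and prefix sums. One processor can then evaluate any entry in polylogarithmic time.

**(B)** Suppose that a predicate on an $a\times b$ grid is monotone in each coordinate. One binary search per row finds where it changes, and these positions form a monotone sequence. Hence the cells on which it is not constant number $O(a+b)$, and can be listed fast if the predicate takes polylogarithmic time to evaluate.

**(C)** Call $g(u)-g(u-1)$ the *increment* of a function $g$ at $u$. Suppose that the increments of functions $g_x$ are nonincreasing in $x$, and that the index interval $J$ precedes $J'$. Then $\min_Jg_x-\min_{J'}g_x$ and $\max_Jg_x-\max_{J'}g_x$ are nondecreasing in $u$. Indeed, the increment of a minimum or maximum lies between the extreme increments of its members.

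**Lemma 1.** *Given Monge matrices $A$ and $B$ in condensed form, the condensed form of $A\otimes B$ can be computed fast.*

**Proof.** Put $N=\|A\|+\|B\|$, and build a balanced binary tree of intervals of the inner index. For a node $I$ with first element $y_I$, let
$$C_I(u,v)=\min_{x\in I}\{A(u,x)+B(x,v)\},\qquad D_I(u,v)=C_I(u,v)-A(u,y_I)-B(y_I,v).$$
These two matrices are Monge and have the same masses.

Let $S_I$ be the set of $s$ for which $A$ has a core cell $(s,t)$ with $t-1,t\in I$. Let $S'_I$ be the set of $t$ for which $B$ has a core cell $(s,t)$ with $s-1,s\in I$. Rows $s-1$ and $s$ of $D_I$ coincide unless $s\in S_I$, and columns $t-1$ and $t$ coincide unless $t\in S'_I$. So $D_I$ is determined by its submatrix on rows $\{0\}\cup S_I$ and columns $\{0\}\cup S'_I$. Its core lies in $S_I\times S'_I$ and can be identified with the core of this submatrix.

We compute the condensed forms of these submatrices from the leaves up. By (A), they give access to all entries of the matrices $C_I$. At a leaf, $D_I=0$.

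If $I$ has children $J$ and $J'$, then $C_I=\min\{C_J,C_{J'}\}$. By (C), the predicate $C_J\le C_{J'}$ is monotone in both coordinates. By (B), we can list the $O(1+|S_I|+|S'_I|)$ cells of the submatrix on which it is not constant. On every other cell, $C_I$ agrees with $C_J$ or with $C_{J'}$. The sets $S_I,S'_I$ contain those of the children, so such a cell has positive mass only if it is in the core of a child. We evaluate the masses of all these candidates, together with the first row and column.

On each level, $\sum_I(|S_I|+|S'_I|)\le N$. Each of the $O(\log N)$ levels therefore has $O(N\log N)$ candidates. $\square$

The core of $A\otimes B$ is at most twice as large as the two cores together [10]. For $L$ matrices, iterating this bound loses a factor of order $L$. The next lemma avoids that loss.

**Lemma 2.** *Let $A_1,\dots,A_L$ be Monge matrices of compatible dimensions, and let $N=\sum_j\|A_j\|$. Then $\|A_1\otimes\dots\otimes A_L\|=O(N\log N)$. If the matrices are given in condensed form and $A_1$ has one row, then all the vectors $A_1\otimes\dots\otimes A_j$ can be computed fast.*

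**Proof.** Write $P_j=A_1\otimes\dots\otimes A_j$. For $j\ge2$, build a balanced tree of intervals on the rows of $A_j$. For a node $I$ with first element $y_I$, and a column $v$, consider the function
$$g_{j,I,v}(s)=\min_{x\in I}\{P_{j-1}(s,x)+A_j(x,v)-A_j(y_I,v)\}.$$
As $v$ grows, this function changes only when $v$ passes a core cell of $A_j$ with both rows in $I$. Hence, keeping one representative $v$ between consecutive changes, we obtain $O(N\log N)$ functions in total. Call them *gates*.

A gate at a leaf is a column of $P_{j-1}$. A column of $P_j$ is a gate at the root plus a constant. A gate at an inner node is the minimum of two operands, each of which is a gate at a child plus a constant. Since $P_{j-1}$ is Monge, (C) shows that the difference of the operands is monotone in $s$. So, with ties given to the left child, the winning operand switches at most once as $s$ grows.

Fix $s\ge1$. An inner gate that does not switch between $s-1$ and $s$ has the same increment at $s$ as its winning operand. Tracing operands backwards, the increment of any column of $P_L$ equals that of a column of $A_1$ or that of a gate that switches at $s$.

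In a Monge matrix, the increments of the columns at $s$ form a monotone sequence. The number of distinct increments is thus one more than the number of core cells $(s,t)$. Summing over $s$, the core of $P_L$ exceeds the core of $A_1$ in size by at most the number of gates. This proves the first claim.

For the second claim, multiply along a balanced tree on $1,\dots,L$, using Lemma 1. By the first claim, the products on each level have total length $O(N\log N)$. Now descend the tree, passing to each node the product of all matrices that precede it, if there are any. This product is a row vector, and each node needs at most one more application of Lemma 1. $\square$

Let $w$ be a Monge matrix on $\{0,\dots,n\}^2$. Its *edges* are the pairs $(u,v)$ with $u<v$. A *$p$-link path* is a path from $0$ to $n$ with $p$ edges, and $w(Q)$ denotes the weight of a path $Q$.

Add a charge $\lambda$ to every edge. Let $d^-(a,v)$ and $d^+(a,v)$ be the least and the greatest number of edges on a shortest path from $a$ to $v$, with $d^\pm(a,a)=0$. We use the following known results, in which $d$ stands for either $d^-$ or $d^+$.

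**(D)** The number $d(a,v)$ is nondecreasing in $v$ [19, Lemma 3.4]. For $a\le b\le v$, we have $|d(a,v)-d(a,b)-d(b,v)|\le1$ [6, Lemma 4.6].

**(E)** The least weight of a $q$-link path is convex in $q$ [2,4]. Hence the charges for which some shortest path from $0$ to $n$ has $p$ edges form a nonempty closed interval $\Lambda$. A charge lies below $\Lambda$ if $d^-(0,n)>p$, above $\Lambda$ if $d^+(0,n)<p$, and in $\Lambda$ otherwise.

**(F)** Let $(u_0,\dots,u_a)$ and $(v_0,\dots,v_b)$ be shortest paths from $0$ to $n$, with $a\le p\le b$. Let $i\ge1$ be the least index with $u_i\ge v_{i+p-a}$. Then $(v_0,\dots,v_{i-1+p-a},u_i,\dots,u_a)$ is a shortest path with $p$ edges [19, Section 3].

**Lemma 3.** *Given $w$ in condensed form, one can compute fast a $p$-link path $Q$, a number $\lambda$ and a vector $F$ such that*
$$w(u,v)+\lambda+F(u)-F(v)\ge0$$
*on all edges, with equality on the edges of $Q$. In particular, $Q$ is a minimum weight $p$-link path.*

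**Proof.** *A fixed charge.* Merge the blocks $[i,i+1]$ along a balanced tree. For each block $[a,c]$ we compute the distances from $a$ and the numbers $d(a,v)$, for $a\le v\le c$.

To merge $[a,b]$ and $[b,c]$, put $e(v)=d(a,v)$ for $v\le b$, and $e(v)=d(a,b)+d(b,v)$ for $v\ge b$. This function takes every integer value from $0$ to $e(c)$. By (D), it is nondecreasing and differs from $d(a,v)$ by at most one. Define the nonempty intervals
$$V_0=\{a\},\qquad V_j=\{v\in[a,c]:|e(v)-j|\le1\},\quad 1\le j\le e(c)+1.$$

For $v\in V_j$, let $F_j(v)$ be the least uncharged weight of a path with $j$ edges from $a$ to $v$ whose $i$th vertex is in $V_i$ for every $i$. It is infinite if there is no such path. On a shortest path with $d(a,v)$ edges, the $i$th vertex $u$ has $d(a,u)=i$, so it lies in $V_i$. The distance to $v$ is therefore
$$\min_{j:\,v\in V_j}\{F_j(v)+j\lambda\}.\tag{1}$$
Moreover, $d(a,v)$ is the least minimizing $j$ if $d=d^-$, and the greatest if $d=d^+$.

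To compute the $F_j$, add $K\max\{0,u-v+1\}$ to $w(u,v)$, where $K$ is a formal infinitely large number. (Numbers are then pairs, compared lexicographically.) This excludes steps with $u\ge v$. It preserves the Monge property, since it only adds $K$ to the masses of the cells $(s,s+1)$. Apply Lemma 2 to the submatrices $V_{j-1}\times V_j$. A vertex lies in at most three intervals of its block, so these submatrices have total length $O(\|w\|)$ on each level. Thus the whole computation is fast. By (E), running it for $d^-$ and for $d^+$ locates a given charge relative to $\Lambda$.

*Finding a charge in $\Lambda$.* Repeat the merging for $d^-$ with $\lambda$ unspecified. Maintain an open interval $U\supseteq\Lambda$, initially $\mathbb R$, on which all the numbers $d^-$ computed so far are constant. The values $F_j(v)$ on the next level are then the same throughout $U$.

Each minimum (1) involves at most three lines, so the level has $O(n)$ crossing points. Sort those in $U$ and perform a binary search with the test above. Either a tested charge lies in $\Lambda$, and we stop, or $U$ shrinks to an open interval that contains no crossing point.

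If we never stop, then $d^-(0,n)$ is constant on the final $U$. The distance from $0$ to $n$ is then linear on $U$. The line of an optimal $p$-link path touches it from above at a point of $\Lambda\subseteq U$, so the two lines coincide. Any charge in $U$ will do.

*The output.* For the charge found, let $F(v)$ be the distance from $0$ to $v$. For each $v>0$, choose a predecessor $u$ that minimizes $F(u)+w(u,v)$ subject to $d(0,u)=d(0,v)-1$. By (D), these are column minima of Monge matrices of total dimension $O(n)$. Pointer jumping gives shortest paths with $d^-(0,n)$ and $d^+(0,n)$ edges, and (F) gives $Q$. $\square$

We next construct sparse lower bounds for a general Monge matrix. Property (iii) is the source of exactness.

**Lemma 4.** *Let $A\ge0$ be a Monge matrix on $\{0,\dots,n\}^2$ whose entries can be evaluated in constant time, and let $G>0$. One can compute fast, in terms of $n$, the condensed form of a Monge matrix $B$ such that*

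(i) *$0\le B\le A$ and $\|B\|=O(n\log n)$;*

(ii) *$A(u,v)-B(u,v)\le B(u,v)/4+G/(4n)$ whenever $B(u,v)\le G$;*

(iii) *each entry of $A-B$ is a sum, possibly empty, of masses of distinct cells of $A$.*

**Proof.** Subtract the row minima of $A$, and then the column minima of the result. This gives $A(u,v)=a(u)+b(v)+Z(u,v)$ with $a,b,Z\ge0$. The matrix $Z$ has the same masses as $A$, and has a zero in every row and every column. The position $r(u)$ of the leftmost zero in row $u$ is nondecreasing in $u$. Put $\Delta_s(v)=Z(s,v)-Z(s-1,v)$, which is nonincreasing in $v$.

*Tangents.* For a nondecreasing map $\tau:\{1,\dots,n\}\to\{0,\dots,n\}$, define its *tangent* $T(u,v)=\alpha(u)+\beta(v)$ by
$$\alpha(u)=\sum_{s=1}^{u}\Delta_s(\tau(s)),\qquad \beta(v)=\min_u\{Z(u,v)-\alpha(u)\}.$$
Clearly $T\le Z$. Call $z$ a *contact row* for $v$ if $\tau(s)\le v$ for $s\le z$ and $\tau(s)\ge v$ for $s>z$.

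The increment of $Z(\cdot,v)-\alpha$ at $s$ is $\Delta_s(v)-\Delta_s(\tau(s))$. Up to sign, this is the total mass of the cells $(s,t)$ between columns $v$ and $\tau(s)$. It is nonpositive for $s\le z$ and nonnegative for $s>z$. Hence $T(z,v)=Z(z,v)$ for every contact row $z$, and each entry of $Z-T$ is a sum of masses of distinct cells.

The row $z=|\{s:\tau(s)<v\}|$ is a contact row for $v$, and also for $v-1$ if $v\ge1$. So $\alpha$ and $\beta$ can be computed fast, and
$$\beta(v)-\beta(v-1)=Z(z,v)-Z(z,v-1).\tag{2}$$

*Choice of the tangents.* For $v\ge r(s)$ we have
$$\Delta_s(v)\le\Delta_s(r(s))\le0.\tag{3}$$
We also have $Z(u,v)\le Z(u,v')$ for $r(u)\le v<v'$. To see this, take $u'$ with $Z(u',v)=0$. If $u'\ge u$, the Monge inequality gives $Z(u,v)+Z(u',v')\le Z(u,v')$. If $u'<u$, it gives $Z(u',r(u))+Z(u,v)\le0$.

For $\ell\ge0$, the region $\Omega_\ell=\{(u,v):v\ge r(u),\ Z(u,v)\ge\ell\}$ is therefore closed under decreasing $u$ and under increasing $v$. Let $\tau(s)$ be its first column in row $s$, or $n$ if there is none. This map is nondecreasing and is found by binary search.

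Its tangent is at least $\ell$ on $\Omega_\ell$. Indeed, given $(u,v)\in\Omega_\ell$, let $z\ge u$ be the last row with $(z,v)\in\Omega_\ell$. Then $z$ is a contact row for $v$, and $\alpha$ is nonincreasing on $[0,z]$ by (3). Hence $T(u,v)\ge T(z,v)=Z(z,v)\ge\ell$.

Reversing the order of both rows and columns gives a second tangent, which is at least $\ell$ on $\{(u,v):v\le r(u),\ Z(u,v)\ge\ell\}$. Its map sends $s$ to the last column of this region in row $s-1$, or to $0$ if there is none.

Put $\theta=G/(4n)$. Take both tangents for each of the levels $0,\theta,\frac54\theta,(\frac54)^2\theta,\dots$, up to the first level exceeding $G$. Maps of the first kind are at least $r(s)$ and are nondecreasing in $\ell$. Maps of the second kind are at most $r(s-1)$ and are nonincreasing in $\ell$. So the maps can be numbered $\tau_1\le\dots\le\tau_M$, with $M=O(\log n)$. Let
$$Y=\max_iT_i,\qquad B(u,v)=a(u)+b(v)+Y(u,v).$$

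*Accuracy.* Level $0$ gives $0\le Y\le Z$. Property (iii) holds because it holds for each tangent. Suppose that $B(u,v)\le G$. Then $Y(u,v)\le G$, so $Z(u,v)$ is below the last level. Either $Z(u,v)<\theta$, or $\ell\le Y(u,v)\le Z(u,v)<\frac54\ell$ for some level $\ell$. In both cases (ii) follows.

*The Monge property and the core.* The increments of $\alpha_i$ are nonincreasing in $i$. By (2), those of $\beta_i$ are nondecreasing in $i$. Let $u<u'$ and $v<v'$, and let $T_i$ and $T_j$ attain the maximum at $(u,v)$ and $(u',v')$, respectively. Then
$$T_i(u,v)+T_j(u',v')\le
\begin{cases}T_i(u,v')+T_j(u',v)&\text{if } i\ge j,\\ T_j(u,v')+T_i(u',v)&\text{if } i<j.\end{cases}$$
Hence $Y$ and $B$ are Monge.

By (C), each of the $M-1$ predicates $\max_{i\le q}T_i\ge\max_{i>q}T_i$ is monotone in both coordinates. If all of them are constant on a cell, then a single tangent attains the maximum on that cell, and its mass is zero. By (B), the other cells number $O(nM)$ and can be listed fast. Evaluating their masses gives the condensed form. $\square$

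Define the *number of scales* of $w$ to be the number of distinct integers $\lfloor\log_n m\rfloor$, as $m$ ranges over the positive masses of $w$.

**Theorem 5.** *Let $w$ be a real Monge matrix on $\{0,\dots,n\}^2$ with $\kappa$ scales, whose entries can be evaluated in constant time. A minimum weight $p$-link path can be found exactly in $(1+\kappa)(\log n)^{O(1)}$ time on $n$ processors. The algorithm need not know $\kappa$.*

**Proof.** We maintain a $p$-link path $Q$ and a matrix
$$A(u,v)=w(u,v)+\lambda+F(u)-F(v)$$
that is nonnegative on all edges. Initially $Q$ is arbitrary, $F=0$ and $\lambda=-\min w$. Put $G=A(Q)$. On $p$-link paths, $A$ and $w$ differ by a constant, so $w(Q)$ exceeds the optimum by at most $G$. We stop when $G=0$.

While $G>0$, perform the following round. Let
$$A^+(u,v)=A(u,v)+(G+|\min A|)\max\{0,u-v+1\}.$$
This matrix is nonnegative and Monge, and it equals $A$ on the edges. Each of its masses either is a mass of $w$ or is at least $G$. Apply Lemma 4 to $A^+$ and $G$ to obtain $B$. Apply Lemma 3 to $B$ to obtain $Q'$, $\lambda'$ and $F'$. Replace $Q,\lambda,F$ by $Q',\lambda+\lambda',F+F'$. The round is fast.

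Since $A\ge B$ on the edges, the new matrix is nonnegative on the edges. By the equalities in Lemma 3, the new value of $G$ is
$$G'=A(Q')-B(Q').$$
Now $B(Q')\le B(Q)\le G$ and $B\ge0$, so (ii) applies to every edge of $Q'$. Therefore
$$G'\le \frac{B(Q')}{4}+\frac{pG}{4n}\le \frac G2.\tag{4}$$

By (iii), $G'$ is a sum of at most $n^3$ masses of $A^+$, with repetitions allowed. By (4), they are all smaller than $G$, so they are masses of $w$. If $G'>0$, the largest of them, say $m$, satisfies $m\le G'\le n^3m$. Thus $G'\in[n^i,n^{i+4})$ for one of the $\kappa$ integers $i=\lfloor\log_nm\rfloor$. By (4), at most $4\log_2n+1$ rounds end in any one such interval. Hence $G=0$ after at most $1+\kappa(4\log_2n+1)$ rounds. $\square$

We now return to path partitioning. Let $f(y)=|y-\mu|^k$, and put $w(u,v)=f(X_v-X_u)$ for all $0\le u,v\le n$. As in [12], the convexity of $f$ makes $w$ Monge. The $p$-link paths are exactly the $p$-partitions.

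**Theorem 6.** *Fix a real $k\ge1$. For any positive reals $x_1,\dots,x_n$, any real $\mu$ and any $1\le p\le n$, the following deterministic bounds hold on $n$ processors.*

(a) *If $k=1$, an optimal $p$-partition can be found in $(\log n)^{O(1)}$ time.*

(b) *If $k>1$, an optimal $p$-partition can be found in $(\log n)^{O(1)}(1+\log\rho)$ time, where $\rho=\max_ix_i/\min_ix_i$. For $k=2$, the factor $1+\log\rho$ may be replaced by $h^2$, where $h$ is the number of distinct integers $\lfloor\log_nx_i\rfloor$.*

(c) *For $0<\varepsilon\le1$, a $p$-partition of cost at most $1+\varepsilon$ times the optimum can be found in $(\log n)^{O(1)}\log(2/\varepsilon)$ time, whatever the value of $\rho$.*

**Proof.** (a) If the predicate $X_v-X_u\le\mu$ is constant on a cell, then $f$ is affine on its four arguments, and its mass is zero. By (B), the condensed form of $w$ has length $O(n)$ and can be computed fast. Apply Lemma 3.

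(b) For $k>1$ the derivative $f'$ is absolutely continuous on bounded intervals, so
$$m(s,t)=k(k-1)\int_{X_{s-1}}^{X_s}\int_{X_{t-1}}^{X_t}|y-x-\mu|^{k-2}\,dy\,dx .$$
Rescaling the $x_i$ and $\mu$ together does not change ratios of masses. To bound these ratios, we may thus assume that $\min_ix_i=1$, so that $X_n\le n\rho$.

If $|\mu|\ge2X_n$, then $|y-x-\mu|$ lies between $|\mu|/2$ and $3|\mu|/2$. Any two masses then have ratio $O(\rho^2)$.

Otherwise $|y-x-\mu|\le3X_n$, and every mass is at most $2(3X_n)^k$ by Definition 1. The domain of integration contains a unit square, and $|y-x-\mu|\ge1/4$ on at least half of that square. So every mass is at least
$$\tfrac12k(k-1)\min\{4^{2-k},(3X_n)^{k-2}\}.$$

In both cases the ratio of any two masses is $(n\rho)^{O(1)}$. Hence $\kappa=O(1+\log\rho)$, and Theorem 5 applies. For $k=2$ we have $m(s,t)=2x_sx_t$, so that also $\kappa=O(h^2)$.

(c) Start the algorithm of Theorem 5 with $\lambda=0$, $F=0$, and the partition $Q$ given by (a). Let $z$ be the vector of deviations from $\mu$ of the pieces of $Q$. Let $z^*$ be the same vector for an optimal $L_k$ partition. Then
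$$G=\|z\|_k^k\le\|z\|_1^k\le\|z^*\|_1^k\le p^{k-1}\|z^*\|_k^k .$$
By (4), $\lceil\log_2(p^{k-1}/\varepsilon)\rceil$ rounds suffice. $\square$

## 3. Related models

The proof of Theorem 6(a) uses only that $f$ is convex with one breakpoint. Applying (B) once for each breakpoint extends it to piecewise linear costs. Examples are the overload $\max\{0,y-\mu\}$ and the distance from $y$ to a tolerance interval.

**Theorem 7.** *Let $f$ be an explicitly given convex piecewise linear function with $b\ge1$ breakpoints. For arbitrary positive reals $x_i$, a $p$-partition minimizing $\sum_jf(X_{v_j}-X_{v_{j-1}})$ can be found in $(\log bn)^{O(1)}$ time on $bn$ processors.*

Suppose next that a cut at position $v$ carries an additional real cost $c_v$. This adds a constant to column $v$ of $w$ and changes no mass. So Theorems 6(a), 6(b) and 7 remain valid, with no restriction on the numbers $c_v$.

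Theorem 5 also covers weights that are defined, and satisfy the Monge inequality, only for $u<v$. Choose $\alpha$ and $\beta$ such that $w(u,v)=\alpha(u)+\beta(v)$ whenever $v-u\in\{1,2\}$. These equations link the unknowns along a path, so prefix sums solve them. Setting $w(u,v)=\alpha(u)+\beta(v)$ for $u\ge v$ adds only cells of mass zero.

For $k>1$, we do not know whether the exact bound can be made polylogarithmic for unrestricted $\rho$. For $0<k<1$, the matrix $w$ need not be Monge, and our method does not apply.
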